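# A short proof of weak convergence of explicit extragradient algorithms for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short proof of the two weak convergence theorems of Rehman, Kumam, Cho and Yordsorn for the subgradient extragradient method with explicit step-sizes, with and without inertia. The bifunction is pseudomonotone, of Lipschitz type and weakly upper semicontinuous in its first variable, and a solution is assumed to exist. As in the original proofs, convexity and subdifferentiability in the second variable are taken on the whole space, and the auxiliary half-spaces contain the feasible set. The proof uses a single energy that decreases, dominates the squared distance to a solution, and has the same limit as that squared distance. It covers the full stated range $0\le\alpha_n\le\alpha<\sqrt5-2$, $0<\mu<(1-4\alpha-\alpha^2)/(1-\alpha)^2$, with no monotonicity of the inertial parameters $\alpha_n$. It also gives strong convergence of the projections of the iterates onto the solution set.

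**MSC:** 65K15; 47H05; 47J25

**Keywords:** Equilibrium problem; Subgradient extragradient method; Inertial method; Lyapunov function

## 1 Introduction

The equilibrium problem (*EP*), or Ky Fan inequality [1, 2], is a common framework for convex minimization, variational inequalities and Nash games. Many methods for solving it descend from Korpelevich's extragradient method [3], which was carried over to bifunctions in [4, 5]. Censor, Gibali and Reich [6] replaced the feasible set in the second step by a half-space, and Hieu [7] did the same for *EP*. Hieu, Quy and Vy [8] gave an explicit step-size rule that needs no Lipschitz-type constants.

A second line of work adds inertia, following Polyak [9] and Alvarez and Attouch [10]. Rehman, Kumam, Cho and Yordsorn [11] combined the half-space, the explicit step-size and the inertial term. They proved weak convergence first without inertia [11, Theorem 3.1] and then with it [11, Theorem 4.1]. Related methods appear in [12, 13].

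The inertial theorem is the harder one. Its proof follows the scheme of [10], which has three stages. For a solution $p$, one shows that

1. an energy of the form $\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+R_n\|x_n-x_{n-1}\|^2$ decreases;
2. this energy, which has no evident sign, is bounded below, so that $\sum\|x_n-x_{n-1}\|^2<\infty$;
3. $\|x_n-p\|$ converges, by a separate lemma on second-order difference inequalities.

The same stages occur in [13]. They also occur in the most economical treatment we know, that of Maulén, Fierro and Peypouquet [14, Theorem 4] for quasi-nonexpansive operators. In these papers the first stage uses $\alpha_n\le\alpha_{n+1}$, a condition that persists in recent work [15, Corollary 4.2]. It is used in [11, (34) and (36)], although it is not a hypothesis of the theorem there. General extrapolation coefficients have been studied for proximal algorithms by Attouch and Cabot [16], and we claim no priority for allowing them in inertial methods.

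The contribution of this paper is to replace the three stages by one. We show that

$$
E_n=\|x_n-p\|^2+\frac{\alpha}{1-\alpha}\Bigl[\|x_n-p\|^2-\|x_{n-1}-p\|^2+\frac{1+\alpha}{1-\alpha}\|x_n-x_{n-1}\|^2\Bigr]_+
$$

is eventually nonincreasing. Since $E_n\ge\|x_n-p\|^2$, the second stage disappears. Since the bracket tends to zero, so does the third. Since only the bound $\alpha$ enters $E_n$, consecutive inertial parameters are never compared. This proves both theorems of [11] under the hypotheses used there (Assumption 2.1 and Remark 3.2 below).

Quadratic energies and positive parts of increments both come from [10], where they are used in separate arguments. What we add is their combination in $E_n$. The other ingredients are standard, and we prove them as they are needed. They are the three-point inequality (see [17]), the one-step extragradient estimate (compare [5, 7, 11, 18]), Minty's description of the solution set, and Opial's uniqueness argument [19].

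Section 2 fixes the assumptions. Section 3 states the algorithm and its one-step estimate, and Sect. 4 proves convergence. Section 5 gives two examples showing that the conventions taken from the proofs in [11] cannot be omitted.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $f:\mathbb H\times\mathbb H\to\mathbb R$. We write $\rightharpoonup$ for weak convergence, $P_D$ for the metric projection onto a closed convex set $D$, and $[t]_+=\max\{t,0\}$. The subdifferential of $f$ in its second variable is

$$
\partial_2f(x,y)=\{v\in\mathbb H: f(x,z)-f(x,y)\ge\langle v,z-y\rangle\ \ \forall z\in\mathbb H\}.
$$

**Definition 2.1** The solution set of *EP* is $S=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}$.

**Assumption 2.1** The set $S$ is nonempty, and the following hold.

- $(A_1)$ For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
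- $(A_2)$ There are $c_1,c_2>0$ such that $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in\mathbb H$.
- $(A_3)$ If $z_n,y\in C$ and $z_n\rightharpoonup z$, then $\limsup_n f(z_n,y)\le f(z,y)$.
- $(A_4)$ For each $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

We use the identity

$$
\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2,\qquad a,b\in\mathbb H,\ t\in\mathbb R. \tag{1}
$$

**Lemma 2.1** (Three-point inequality) *Let $g$ be convex on a convex set $D$, and let $u$ minimize $G=g+\frac12\|\cdot-w\|^2$ on $D$. Then $G(u)+\frac12\|y-u\|^2\le G(y)$ for all $y\in D$.*

*Proof* For $0<t<1$, convexity and (1) give

$$
G(u)\le G((1-t)u+ty)\le(1-t)G(u)+tG(y)-\tfrac12t(1-t)\|y-u\|^2 .
$$

Subtract $(1-t)G(u)$, divide by $t$, and let $t\to0$. □

The next lemma serves only to make $P_S$ well defined.

**Lemma 2.2** *Under Assumption 2.1, $S$ is closed and convex.*

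*Proof* Closedness follows from $(A_3)$. The set $M=\{p\in C:f(y,p)\le0\ \forall y\in C\}$ is convex by $(A_4)$ and contains $S$ by $(A_1)$. If $p\in M$, $y\in C$ and $z_t=(1-t)p+ty$ with $0<t<1$, then

$$
0=f(z_t,z_t)\le(1-t)f(z_t,p)+tf(z_t,y)\le tf(z_t,y).
$$

Thus $f(z_t,y)\ge0$, and $(A_3)$ gives $f(p,y)\ge0$ as $t\to0$. Hence $S=M$. □

## 3 Explicit subgradient extragradient algorithm for pseudomonotone *EP*

The following method is Algorithm 2 of [11]. Algorithm 1 of [11] is the case $\alpha_n\equiv0$, $x_0\in C$.

---

**Algorithm 1**

**Initialization:** Take $x_{-1},x_0\in\mathbb H$, $\lambda_0>0$, $\mu\in(0,1)$ and a sequence $\alpha_n\ge0$. For $n=0,1,\dots$, perform the following steps.

**Step 1:** Set $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and

$$
y_n=\arg\min\{\lambda_nf(w_n,y)+\tfrac12\|y-w_n\|^2:y\in C\}.
$$

**Step 2:** Take $v_n\in\partial_2f(w_n,y_n)$ such that

$$
H_n=\{z\in\mathbb H:\langle w_n-\lambda_nv_n-y_n,z-y_n\rangle\le0\}
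$$

contains $C$, and set

$$
x_{n+1}=\arg\min\{\lambda_nf(y_n,y)+\tfrac12\|y-w_n\|^2:y\in H_n\}.
$$

**Step 3:** Put

$$
r_n=\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2,\qquad \Delta_n=f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1}).
$$

Set $\lambda_{n+1}=\min\{\lambda_n,\mu r_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

**Remark 3.1** The steps are well defined by standard convex analysis [20]. Under $(A_4)$ both objectives are continuous and strongly convex, so they have unique minimizers. The optimality condition for $y_n$ says precisely that some $v_n\in\partial_2f(w_n,y_n)$ gives $C\subset H_n$.

We omit the stopping test $y_n=w_n$ of [11]. When it is met, $C\subset H_n$ gives $f(y_n,y)\ge\langle v_n,y-y_n\rangle\ge0$ for all $y\in C$, so $y_n\in S$.

**Remark 3.2** We have made two conventions of [11] explicit.

(i) Condition $(A_4)$ is printed there with $C$ in place of $\mathbb H$. However, the iterates can leave $C$, and the subgradient inequalities are applied on all of $\mathbb H$ [11, (2) and (5)].

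(ii) The inclusion $C\subset H_n$ is asserted in [11, Remark 3.2] and used throughout. It is automatic when $f(w_n,\cdot)$ is differentiable. In general it requires the choice of $v_n$ in Step 2, which is also the choice made in [13].

Section 5 shows that convergence can fail if either convention is dropped.

The next lemma contains everything we need about the two minimization steps and the step-size.

**Lemma 3.1** *Under Assumption 2.1, $\lambda_n$ converges to a positive limit, so that $\theta_n:=1-\mu\lambda_n/\lambda_{n+1}\to1-\mu$. Moreover,*

$$
\|x_{n+1}-y\|^2+\theta_nr_n\le\|w_n-y\|^2+2\lambda_nf(y_n,y),\qquad\forall y\in C. \tag{2}
$$

*Proof* By $(A_2)$, $\Delta_n\le cr_n$ with $c=\max\{c_1,c_2\}$. Hence the nonincreasing sequence $\lambda_n$ is bounded below by $\min\{\lambda_0,\mu/(2c)\}$.

For $y\in C\subset H_n$, Lemma 2.1 applied to $x_{n+1}$ gives

$$
2\lambda_nf(y_n,x_{n+1})+\|x_{n+1}-w_n\|^2+\|x_{n+1}-y\|^2\le2\lambda_nf(y_n,y)+\|w_n-y\|^2 .
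$$

Since $x_{n+1}\in H_n$ and $v_n\in\partial_2f(w_n,y_n)$,

$$
\begin{aligned}
r_n-\|x_{n+1}-w_n\|^2&=2\langle w_n-y_n,x_{n+1}-y_n\rangle\le2\lambda_n\langle v_n,x_{n+1}-y_n\rangle\\
&\le2\lambda_n\bigl(f(w_n,x_{n+1})-f(w_n,y_n)\bigr).
\end{aligned}
$$

Add these two inequalities and use $2\Delta_n\le\mu r_n/\lambda_{n+1}$, which holds by Step 3. □

## 4 Weak convergence with and without inertia

In this section the parameters satisfy the condition of [11, Theorem 4.1]:

$$
0\le\alpha_n\le\alpha<\sqrt5-2,\qquad 0<\mu<\frac{\frac12-2\alpha-\frac12\alpha^2}{\frac12-\alpha+\frac12\alpha^2}=1-\frac{2\alpha(1+\alpha)}{(1-\alpha)^2}. \tag{3}
$$

Put $K=(1+\alpha)/(1-\alpha)$ and $d_n=\|x_n-x_{n-1}\|^2$. For $p\in S$, define

$$
a_n=\|x_n-p\|^2,\qquad u_n=a_n-a_{n-1}+Kd_n,\qquad E_n(p)=a_n+\frac{\alpha}{1-\alpha}[u_n]_+ .
$$

**Lemma 4.1** *Under Assumption 2.1 and (3), there are $\epsilon>0$ and $n_0$ such that*

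$$
E_{n+1}(p)\le E_n(p)-\epsilon r_n,\qquad\forall n\ge n_0,\ \forall p\in S. \tag{4}
$$

*Proof* By (3) and Lemma 3.1, we can choose $\epsilon>0$ and $n_0$ with $\theta_n\ge 2\alpha K/(1-\alpha)+\epsilon$ for $n\ge n_0$.

Take $y=p$ in (2). Since $f(y_n,p)\le0$ by $(A_1)$, identity (1) with $t=-\alpha_n$ gives

$$
a_{n+1}+\theta_nr_n\le\|w_n-p\|^2=a_n+\alpha_n\bigl(a_n-a_{n-1}+(1+\alpha_n)d_n\bigr). \tag{5}
$$

Next, $x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})+(1-\alpha_n)\frac{x_{n+1}-w_n}{1-\alpha_n}$. Convexity of $\|\cdot\|^2$ therefore gives

$$
d_{n+1}\le\alpha_nd_n+\frac{\|x_{n+1}-w_n\|^2}{1-\alpha_n}\le\alpha_nd_n+\frac{2r_n}{1-\alpha}. \tag{6}
$$

Add $\alpha K$ times (6) to (5). As $1+\alpha_n+\alpha K\le1+\alpha+\alpha K=K$, we obtain for $n\ge n_0$

$$
a_{n+1}-a_n+\alpha Kd_{n+1}\le\alpha_nu_n-\epsilon r_n\le\alpha[u_n]_+-\epsilon r_n. \tag{7}
$$

By definition,

$$
E_{n+1}(p)=a_n+\max\Bigl\{a_{n+1}-a_n,\ \frac{a_{n+1}-a_n+\alpha Kd_{n+1}}{1-\alpha}\Bigr\}.
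$$

By (7), both entries of the maximum are at most $\frac{\alpha}{1-\alpha}[u_n]_+-\epsilon r_n$. This is (4). □

**Theorem 4.1** *Let Assumption 2.1 and (3) hold. Then the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 1 converge weakly to the same point $z\in S$, and $P_S(x_n)\to z$ in norm.*

*Proof* *The distances converge.* Let $p\in S$. By (4) and $E_n(p)\ge\|x_n-p\|^2$, the sequence $E_n(p)$ converges, $\{x_n\}$ is bounded, and $r_n\to0$. Then (6) gives $\limsup d_n\le\alpha\limsup d_n<\infty$, so $d_n\to0$. In particular, the mutual distances of $x_n$, $x_{n+1}$, $w_n$ and $y_n$ tend to zero. Since $u_n=\langle x_n-x_{n-1},x_n+x_{n-1}-2p\rangle+Kd_n$, we also have

$$
E_n(p)-\|x_n-p\|^2\to0,\quad\text{uniformly for }p\text{ in bounded subsets of }S. \tag{8}
$$

Thus $\ell(p):=\lim_n\|x_n-p\|^2=\lim_nE_n(p)$ exists for every $p\in S$.

*Weak convergence.* Let $x_{n_k}\rightharpoonup z$. Then $y_{n_k}\rightharpoonup z$, so $z\in C$. For $y\in C$, inequality (2) gives

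$$
2\lambda_nf(y_n,y)\ge\|x_{n+1}-y\|^2-\|w_n-y\|^2+\theta_nr_n\to0 .
$$

As $\lim\lambda_n>0$, condition $(A_3)$ yields $f(z,y)\ge0$. Hence $z\in S$. Expanding $\|(x_{n_k}-z)+(z-p)\|^2$ and passing to the limit, we get

$$
\ell(p)=\ell(z)+\|p-z\|^2,\qquad\forall p\in S. \tag{9}
$$

So every weak cluster point of $\{x_n\}$ is the unique minimizer of $\ell$ on $S$. The bounded sequence $\{x_n\}$ therefore converges weakly to $z$, and so do $\{w_n\}$ and $\{y_n\}$.

*The projections.* The points $t_n=P_S(x_n)$ satisfy $\|x_n-t_n\|\le\|x_n-z\|$, so they are bounded. For $n\ge n_0$, relations (9), (4) and (8) give

$$
\ell(z)+\|t_n-z\|^2=\ell(t_n)\le E_n(t_n)=\|x_n-t_n\|^2+o(1)\le\ell(z)+o(1).
$$

Hence $t_n\to z$. □

**Remark 4.1** The weak convergence assertion is [11, Theorem 4.1]. For $\alpha=0$, condition (3) reads $0<\mu<1$, and we recover [11, Theorem 3.1], including its statement about projections. In [11] that statement is made only for the method without inertia.

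## 5 Two examples

These examples concern Remark 3.2 and play no part in the proof. In both, $\mathbb H=\mathbb R$, $\alpha=0$, $x_0=\lambda_0=1$, and

$$
f(x,y)=(Lx+b)(y-x)+g(y)-g(x)
$$

with $L>0$ and $g$ continuous. Conditions $(A_1)$–$(A_3)$ hold, because $f$ is continuous and

$$
f(x,y)+f(y,x)=-L(x-y)^2,\qquad f(x,z)-f(x,y)-f(y,z)=L(x-y)(z-y).
$$

### 5.1 Convexity on $C$ alone is not enough

Take $C=\{0\}$, $L=\mu=\frac34$, $b=\frac14$ and $g(y)=\min\{|y|,|y-1|\}$. Then $S=\{0\}$, and $f(0,\cdot)$ is convex and subdifferentiable on $C$.

We have $y_0=0$, and $v_0=1\in\partial_2f(1,0)$ gives $H_0=\mathbb R\supset C$. The second objective is $\frac y4+g(y)+\frac12(y-1)^2$, whose unique minimizer is $x_1=1$. Finally, $r_0=2$ and $\Delta_0=\frac34$, so $\lambda_1=1$. The step repeats, and $x_n=1\notin S$ for all $n$.

### 5.2 An arbitrary subgradient is not enough

Take $C=\mathbb R$, $L=2$, $b=0$, $g(y)=[|y|-1]_+$ and any $\mu\in(0,1)$. Assumption 2.1 holds, with $0\in S$.

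Here $y_0=-1$ and $\partial_2f(1,-1)=[1,2]$. The choice $v_0=1$ gives $H_0=(-\infty,-1]$, which does not contain $C$. It leads to $x_1=-1$, $\Delta_0=0$ and $\lambda_1=1$. Since $f(-x,-y)=f(x,y)$, the symmetric choices at later steps give $x_n=(-1)^n$.

## 6 Conclusion

Under Assumption 2.1 and condition (3), with half-spaces containing $C$, both convergence theorems of [11] follow from the one-step estimate (2) and the energy inequality (4). Placing a positive part inside the energy removes the separate lower-bound argument, the Alvarez–Attouch lemma and the comparison of consecutive inertial parameters. The same energy gives convergence of the projections onto the solution set.
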